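\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Approximate Controllability for Fractional Delay
Inclusions with Nonlocal Control and a Contractive Neutral Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Debbouche and Torres on approximate
controllability of fractional delay inclusions with a nonlocal control
condition, a compact analytic semigroup and bounded nonlinearities. The proof
freezes one selection of the multi-valued term and applies Schauder's theorem
to the initial datum. It needs only one of the two resolvent conditions of the
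original. The original argument also uses a smallness condition on the neutral
term and a regularity condition on the nonlocal control operator, which its
statement omits. We assume a weaker form of the first and keep the second.
An example shows that neither can be dropped when the bound on the
multi-valued term has its usual meaning.
\end{abstract}


\section{Introduction}

The subject of this note is the control system
\begin{equation}
\label{eq:incl}
D^{\alpha}_{t}[u(t)-g(t,u(\sigma(t)))]\in Au(t)
+\int_{0}^{t}f(t,s,B_{1}\mu_{1}(\delta(s)))\,ds,
\end{equation}
\begin{equation}
\label{eq:nonloc}
u(0)+h(u)=B_{2}\mu_{2}(t)+u_{0},
\end{equation}
posed for $t\in J=[0,a]$ in a separable Hilbert space $H\neq\{0\}$.
Here $D^{\alpha}_{t}$ is the Caputo derivative of order $0<\alpha\leq1$, and
$A$ generates a compact analytic semigroup. The controls
$\mu_{1},\mu_{2}\in L^{2}(J,U)$ take values in a Hilbert space $U$ and act
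through bounded operators $B_{1},B_{2}\colon U\to H$. The functions
$\sigma,\delta$ are delays, $g$ is the neutral term, $h$ depends on the whole
trajectory, and $f$ is multi-valued, its integral being the set of integrals
of its integrable selections.

That a reachable set can stay dense under a nonlinear perturbation, for
reasons of compactness, is an old theme; see Naito \cite{Naito} and Naito and
Seidman \cite{NS}. Bashirov and Mahmudov \cite{BM} expressed linear approximate
controllability through the resolvent of the Gramian. Mahmudov \cite{Mah} used
that resolvent to build feedback controls for semilinear equations, and the
method was carried to fractional equations in \cite{SRM} and to neutral
nonlocal inclusions in \cite{Fu}. Debbouche and Torres \cite{DT} introduced
system \eqref{eq:incl}--\eqref{eq:nonloc}. Their main result,
\cite[Theorem~16]{DT}, asserts that it is approximately controllable when the
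nonlinear terms satisfy certain boundedness and continuity hypotheses and the
Gramians of both controls satisfy the resolvent condition. Their argument
verifies that a multi-valued operator on trajectories is upper semicontinuous
and condensing, with closed convex values, and then passes to a limit along
weakly convergent subsequences. Later studies of related inclusions, such as
\cite{MVRM,KP}, also look for fixed points among trajectories. We know of no
other proof for \eqref{eq:incl}--\eqref{eq:nonloc}.

Three observations make a much shorter proof possible. First, the nonlocal
control can do all the steering, and $f$ does not involve the state. So we put
$\mu_{1}=0$ and fix one selection, after which nothing is multi-valued. Second,
what then remains, apart from a contraction, enters through the initial datum.
So Schauder's theorem can be applied to initial data, and no equicontinuity has
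to be checked. Third, the terminal error to be corrected lies in one compact
set, whatever the trajectory. So the regularization parameter can be chosen in
advance, and no limit of solutions is taken. The tools are classical. The
feedback is that of \cite{Mah}, in the form used for $\mu_2$ in \cite{DT}.
Inverting a contraction before using Schauder's theorem is due to
Krasnosel'skii \cite{Kra}, the weighted norm is due to Bielecki \cite{Bie}, and
working with initial data is the familiar shooting method.

The argument in \cite{DT} relies on two conditions that are missing from the
statement of its Theorem~16: $g$ must have a small Lipschitz constant, and
$B_{2}$ must map into the fractional power space in which solutions live. We
state both as hypotheses, the first in a weaker form that does not depend on
$a$ or $\alpha$. We assume nothing else beyond that statement.
Remark~\ref{rem:compare} gives the exact comparison.

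Section~\ref{sec:2} fixes notation and proves one kernel estimate.
Section~\ref{sec:3} contains the existence theorem, the controllability theorem
and the comparison with \cite{DT}. Section~\ref{sec:4} uses a heat equation to
illustrate the result and to show why the two conditions are needed.
Section~\ref{sec:5} concludes.


\section{Preliminaries}
\label{sec:2}

As in \cite{DT}, the semigroup $Q(t)$ generated by $A$ is compact and analytic,
$\Vert Q(t)\Vert\leq M$ for $t\geq0$, and $0\in\rho(A)$. Put $\Lambda=-A$; the
powers written $A^{\gamma}$ in \cite{DT} are our $\Lambda^{\gamma}$. We use the
following textbook facts \cite[Chapter~2]{Pazy}. For $0<\gamma<1$, the operator
$\Lambda^{-\gamma}$ is compact and commutes with $Q(t)$, the map
$t\mapsto\Lambda^{\gamma}Q(t)$ is norm continuous on $(0,\infty)$, and
\begin{equation}
\label{eq:smooth}
\Vert\Lambda^{\gamma}Q(t)\Vert\leq C_{\gamma}(1+t^{-\gamma}),\qquad t>0.
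\end{equation}
Let $H_{\gamma}=D(\Lambda^{\gamma})$, with norm
$\Vert x\Vert_{\gamma}=\Vert\Lambda^{\gamma}x\Vert$. We fix $q\in(0,1)$ and
$u_{0}\in H_{q}$, and give $\Omega=C(J,H_{q})$ the supremum norm. The embedding
$H_{q}\subset H$ is compact, because $\Lambda^{-q}$ is.

For $\alpha=1$ let $S_{\alpha}=T_{\alpha}=Q$. For $\alpha<1$ let
$$
S_{\alpha}(t)=\int_{0}^{\infty}\zeta_{\alpha}(\theta)Q(t^{\alpha}\theta)\,d\theta,
\qquad
T_{\alpha}(t)=\alpha\int_{0}^{\infty}\theta\zeta_{\alpha}(\theta)Q(t^{\alpha}\theta)\,d\theta,
$$
where $\zeta_{\alpha}$ is the Wright-type function of \cite{ZJ,DT}. All we need
to know about $\zeta_{\alpha}$ is that it is a probability density on
$(0,\infty)$ with finite mean.

\begin{definition}[Cf. {\cite[Definitions 11 and 13]{DT}}]
\label{def:mild}
A \emph{mild solution} of \eqref{eq:incl}--\eqref{eq:nonloc} for the controls
$\mu_{1},\mu_{2}$ is a function $u\in\Omega$ that satisfies, for $t\in J$,
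condition \eqref{eq:nonloc} and
\begin{multline}
\label{eq:mild}
u(t)=S_{\alpha}(t)\bigl[B_{2}\mu_{2}(t)+u_{0}-h(u)-g(0,u(\sigma(0)))\bigr]
+g(t,u(\sigma(t)))\\
+\int_{0}^{t}(t-s)^{\alpha-1}\bigl\{AT_{\alpha}(t-s)g(s,u(\sigma(s)))
+T_{\alpha}(t-s)[v(\delta(s))+B_{1}\mu_{1}(s)]\bigr\}\,ds.
\end{multline}
Here both terms of the integrand must be integrable, and $v\in L^{1}(J,H)$ is
some function with
$v(\delta(t))+B_{1}\mu_{1}(t)\in\int_{0}^{t}f(t,s,B_{1}\mu_{1}(\delta(s)))\,ds$
for a.e.\ $t$. The system is \emph{approximately controllable} on $J$ if the
values $u(a)$ of its mild solutions, over all controls, are dense in $H$.
\end{definition}

The Gramians of the two controls are the nonnegative operators
$$
\Gamma_{1}=\int_{0}^{a}s^{\alpha-1}T_{\alpha}(s)B_{1}B_{1}^{*}T_{\alpha}^{*}(s)\,ds,
\qquad
\Gamma_{2}=S_{\alpha}(a)B_{2}B_{2}^{*}S_{\alpha}^{*}(a),
$$
where adjoints refer to the inner products of $H$ and $U$. For $\lambda>0$, the
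operator $\mathcal{R}(\lambda,\Gamma_{i})=(\lambda I+\Gamma_{i})^{-1}$ satisfies
\begin{equation}
\label{eq:res}
I-\Gamma_{i}\mathcal{R}(\lambda,\Gamma_{i})=\lambda\mathcal{R}(\lambda,\Gamma_{i}),
\qquad \Vert\lambda\mathcal{R}(\lambda,\Gamma_{i})\Vert\leq1.
\end{equation}
The next lemma is standard. We prove it to keep the note self-contained.

\begin{lemma}[Cf. \cite{ZJ}]
\label{lem:kernel}
\leavevmode
\begin{itemize}
\item[(a)] For $x\in H_{q}$, the function $S_{\alpha}(\cdot)x$ belongs to
$\Omega$, starts at $x$, and has norm at most $M\Vert x\Vert_{q}$.
\item[(b)] For $0<\gamma<1$, the kernel
$K_{\gamma}(t)=t^{\alpha-1}\Lambda^{\gamma}T_{\alpha}(t)$ belongs to
$L^{1}(J,\mathcal{L}(H))$. For $\varphi\in L^{\infty}(J,H)$, the function
$(K_{\gamma}*\varphi)(t)=\int_{0}^{t}K_{\gamma}(t-s)\varphi(s)\,ds$ is
continuous on $J$ and bounded by
$\Vert K_{\gamma}\Vert_{L^{1}}\Vert\varphi\Vert_{L^\infty}$.
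\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by dominated convergence, since $Q$ is strongly continuous and
bounded by $M$ on $H_{q}$. For (b), estimate \eqref{eq:smooth} gives
$\theta\Vert\Lambda^{\gamma}Q(t^{\alpha}\theta)\Vert\leq C(1+\theta)t^{-\alpha\gamma}$
for $\theta>0$ and $0<t\leq a$. Hence $K_{\gamma}$ is norm continuous on
$(0,a]$, again by dominated convergence, and
$\Vert K_{\gamma}(t)\Vert\leq C't^{\alpha(1-\gamma)-1}$, which is integrable.
The bound on the convolution is then clear, and its continuity follows from the
continuity of translations in $L^{1}$.
\end{proof}


\section{Main Results}
\label{sec:3}

Our hypotheses are listed below. The first four are those of \cite{DT}, with
the unused parts of (H$_2$) and (H$_4$) removed.
\begin{itemize}
\item[(H$_1$)] For some $p\in(0,1)$ and $L_{1},L_{2}>0$, the function $g$ maps
$J\times H_{q}$ into $H_{p+q}$, and for all $t,s\in J$ and $x,y\in H_{q}$,
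$$
\Vert g(t,x)-g(s,y)\Vert_{p+q}\leq L_{1}(|t-s|+\Vert x-y\Vert_{q}),
\qquad \Vert g(t,x)\Vert_{p+q}\leq L_{2}.
$$
\item[(H$_2$)] There is $v\in L^{1}(J,H)$ such that $w=v\circ\delta$ belongs to
$L^{\infty}(J,H)$ and $w(t)\in\int_{0}^{t}f(t,s,0)\,ds$ for a.e.\ $t\in J$.
\item[(H$_3$)] The map $h\colon C(J,H)\to H_{q}$ has bounded range and is
completely continuous: it is continuous and takes bounded sets to relatively
compact sets.
\item[(H$_4$)] The delays are continuous, and $0\leq\sigma(t),\delta(t)\leq t$
on $J$.
\item[(H$_5$)] $L_{1}\Vert\Lambda^{-p}\Vert<1$.
\item[(H$_6$)] $B_{2}$ is bounded from $U$ into $H_{q}$.
\end{itemize}
Fix $w$ as in (H$_2$). For $u\in\Omega$, put
$G_{u}(t)=\Lambda^{p+q}g(t,u(\sigma(t)))$. This is a continuous $H$-valued
function, bounded by $L_{2}$. Define
$$
b(u)=u_{0}-h(u)-\Lambda^{-p-q}G_{u}(0),
\qquad
Nu=\Lambda^{-q}\bigl(\Lambda^{-p}G_{u}-K_{1-p}*G_{u}+K_{q}*w\bigr).
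$$
By (H$_1$), (H$_3$) and the compactness of $\Lambda^{-p}$, the map
$b\colon\Omega\to H_{q}$ is completely continuous and has bounded range. By
Lemma~\ref{lem:kernel}(b), $N$ maps $\Omega$ into a bounded subset of $\Omega$.

Take $\mu_{1}=0$ and a constant $\mu_{2}\in U$. The two terms of the integrand
in \eqref{eq:mild} are then the integrable functions
$-\Lambda^{-q}K_{1-p}(t-s)G_{u}(s)$ and $\Lambda^{-q}K_{q}(t-s)w(s)$, so that
\eqref{eq:mild} reads
\begin{equation}
\label{eq:short}
u=S_{\alpha}(\cdot)\bigl[B_{2}\mu_{2}+b(u)\bigr]+Nu.
\end{equation}
At $t=0$ this equation is \eqref{eq:nonloc}. Every $u\in\Omega$ satisfying
\eqref{eq:short} is therefore a mild solution.

\begin{theorem}
\label{thm:exist}
Assume (H$_1$)--(H$_6$), and let $m\colon\Omega\to U$ be continuous with
relatively compact range. Then some $u\in\Omega$ satisfies \eqref{eq:short}
with $\mu_{2}=m(u)$.
\end{theorem}

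\begin{proof}
\emph{Step 1. Solving for a given initial datum.}
For $\kappa>0$, give $\Omega$ the equivalent norm
$|u|_{\kappa}=\sup_{t\in J}e^{-\kappa t}\Vert u(t)\Vert_{q}$. Since
$\sigma(t)\leq t$, we have
$\Vert G_{u}(t)-G_{\tilde u}(t)\Vert\leq L_{1}e^{\kappa t}|u-\tilde u|_{\kappa}$.
Hence
$$
|Nu-N\tilde u|_{\kappa}\leq c\,|u-\tilde u|_{\kappa},
\qquad
c=L_{1}\Vert\Lambda^{-p}\Vert
+L_{1}\int_{0}^{a}e^{-\kappa s}\Vert K_{1-p}(s)\Vert\,ds.
$$
The integral tends to $0$ as $\kappa\to\infty$, so by (H$_5$) we can fix
$\kappa$ with $c<1$. By the contraction principle, each $x\in H_{q}$ determines
a unique $W(x)\in\Omega$ with
$$
W(x)=S_{\alpha}(\cdot)x+N(W(x)).
$$
Subtracting two such equations gives
$|W(x)-W(y)|_{\kappa}\leq M(1-c)^{-1}\Vert x-y\Vert_{q}$.

\emph{Step 2. Choosing the initial datum.}
The map
$$
\Phi\colon H_{q}\to H_{q},\qquad \Phi(x)=B_{2}m(W(x))+b(W(x)),
$$
is well defined and continuous by (H$_6$), and its range lies in a closed ball
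$D$ of $H_{q}$. Since $W$ is Lipschitz, $W(D)$ is bounded, and so $\Phi(D)$ is
relatively compact in $H_q$. Schauder's theorem gives $x\in D$ with
$\Phi(x)=x$, and $u=W(x)$ is the required solution.
\end{proof}

\begin{theorem}[Cf. {\cite[Theorem 16]{DT}}]
\label{thm:main}
Assume (H$_1$)--(H$_6$), and suppose that
$\lambda\mathcal{R}(\lambda,\Gamma_{2})\to0$ strongly as $\lambda\to0^{+}$.
Then \eqref{eq:incl}--\eqref{eq:nonloc} is approximately controllable on $J$,
and it suffices to use $\mu_{1}=0$ and constant controls $\mu_{2}$.
\end{theorem}

\begin{proof}
Let $z\in H$ and $\varepsilon>0$, and define the continuous map
$$
P\colon\Omega\to H,\qquad P(u)=z-S_{\alpha}(a)b(u)-(Nu)(a).
$$
As $b$ and $N$ have bounded ranges, the set $z-P(\Omega)$ is bounded in
$H_{q}$. Thus $P(\Omega)$ is relatively compact in $H$, and has a finite
$\varepsilon$-net $y_{1},\dots,y_{n}$. Choose $\lambda>0$ with
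$\Vert\lambda\mathcal{R}(\lambda,\Gamma_{2})y_{j}\Vert\leq\varepsilon$ for all
$j$. By \eqref{eq:res},
$$
\Vert\lambda\mathcal{R}(\lambda,\Gamma_{2})P(u)\Vert\leq2\varepsilon
\qquad\text{for every }u\in\Omega.
$$
The map $m(u)=B_{2}^{*}S_{\alpha}^{*}(a)\mathcal{R}(\lambda,\Gamma_{2})P(u)$ is
continuous with relatively compact range. Let $u$ be the mild solution that
Theorem~\ref{thm:exist} provides for it. Then \eqref{eq:short} at $t=a$ gives
$$
z-u(a)=P(u)-\Gamma_{2}\mathcal{R}(\lambda,\Gamma_{2})P(u)
=\lambda\mathcal{R}(\lambda,\Gamma_{2})P(u),
$$
and so $\Vert z-u(a)\Vert\leq2\varepsilon$.
\end{proof}

This completes the proof of the main result. The rest of the section relates it
to the wording of \cite{DT}.

\begin{remark}
\label{rem:compare}
Theorem~16 of \cite{DT} is stated under its hypotheses (H$_1$)--(H$_4$) and the
resolvent condition for both $\Gamma_{1}$ and $\Gamma_{2}$. Its proof starts by
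invoking \cite[Theorem~15]{DT}, which requires
\begin{equation}
\label{eq:DTsmall}
L_{1}\left[(M+1)\Vert\Lambda^{-p}\Vert
+\frac{a^{p\alpha}M_{1-p}\Gamma(1+p)}{p\,\Gamma(1+\alpha p)}\right]<1,
\end{equation}
where $M_{1-p}>0$ is a semigroup constant. This implies (H$_5$). Step~1 of the
proof of \cite[Theorem~15]{DT} bounds $\Vert B_{2}\mu_{2}\Vert_{q}$ by
$\Vert B_{2}\Vert_{q}\Vert\mu_{2}\Vert$, which is (H$_6$).

Hypothesis (H$_2$) of \cite{DT} asks that $f$ be measurable and upper
semicontinuous with compact convex values, that a function $v$ as in
Definition~\ref{def:mild} exist for each control, and that the sets
$$
F_{\mu_{1}}(t)=\int_{0}^{t}f(t,s,B_{1}\mu_{1}(\delta(s)))\,ds
$$
satisfy $\Vert F_{\mu_{1}}(t)\Vert\leq\omega$. In its usual meaning, this
inequality places $F_{\mu_{1}}(t)$ in the ball of radius $\omega$ about $0$.
The formula printed after it in \cite{DT} centres the ball at $B_{1}\mu_{1}(t)$
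instead. The two readings agree for $\mu_{1}=0$, and each gives our (H$_2$).
So on either reading, Theorem~\ref{thm:main} contains \cite[Theorem~16]{DT}
with the conditions that its proof uses.

It remains to consider the statement with those two conditions left out. On the
usual reading it is false, as Section~\ref{sec:4} shows. If the printed formula
is imposed on all controls, it is true but empty: by the next proposition
$B_{1}=0$, so $\lambda\mathcal{R}(\lambda,\Gamma_{1})=I$ and the resolvent
condition for $\Gamma_{1}$ cannot hold.
\end{remark}

\begin{proposition}
\label{prop:literal}
Assume (H$_4$). Suppose that for every $\mu_{1}\in L^{2}(J,U)$ and a.e.\ $t$,
the set $F_{\mu_{1}}(t)$ is nonempty and lies in the closed ball of radius
$\omega$ about $B_{1}\mu_{1}(t)$. Then $B_{1}=0$.
\end{proposition}

\begin{proof}
Let $\xi\in U$. Choose $t>0$ at which the assumption holds for the zero control
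and for the countably many controls $\mathbf{1}_{[r,a]}\xi$ with
$r\in\mathbb{Q}\cap J$. Then $f(t,\cdot,0)$ and $f(t,\cdot,B_{1}\xi)$ have
integrable selections $\varphi_{0}$ and $\varphi_{1}$ on $[0,t]$, and
$\Vert\int_{0}^{t}\varphi_{0}\Vert\leq\omega$. For rational $r\in[0,t)$, the
set $E=\{s\in[0,t]:\delta(s)\geq r\}$ lies in $[r,t]$, and
$\varphi_{0}+\mathbf{1}_{E}(\varphi_{1}-\varphi_{0})$ is a selection for the
control $\mathbf{1}_{[r,a]}\xi$. Its integral is within $\omega$ of $B_{1}\xi$,
so
$$
\Vert B_{1}\xi\Vert\leq2\omega+\int_{r}^{t}\Vert\varphi_{1}(s)-\varphi_{0}(s)\Vert\,ds.
$$
Letting $r\uparrow t$ gives $\Vert B_{1}\xi\Vert\leq2\omega$ for every
$\xi\in U$. By linearity, $B_{1}=0$.
\end{proof}

\begin{remark}
Using a single control also avoids an error in the proof of
\cite[Theorem~16]{DT}. There each of the two feedback controls is designed to
correct the whole of $P(u)$, so that
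$$
z-u(a)=\bigl[I-\Gamma_{1}\mathcal{R}(\lambda,\Gamma_{1})
-\Gamma_{2}\mathcal{R}(\lambda,\Gamma_{2})\bigr]P(u)
=\bigl[\lambda\mathcal{R}(\lambda,\Gamma_{1})
+\lambda\mathcal{R}(\lambda,\Gamma_{2})-I\bigr]P(u).
$$
The term $-I$ is omitted in \cite{DT}. We therefore make no use of the
two-control operator of \cite[Theorem~15]{DT}; Theorem~\ref{thm:exist} replaces
that auxiliary result.
\end{remark}


\section{An Example}
\label{sec:4}

Let $H=U=L^{2}(0,\pi)$, over the reals, and let $A$ be the second derivative
with Dirichlet boundary conditions. Take $p=q=\frac12$, so that
$H_{q}=H_{0}^{1}(0,\pi)$ and $\Vert\Lambda^{-p}\Vert=1$. The unit vector
$e_{1}(x)=\sqrt{2/\pi}\,\sin x$ satisfies $\Lambda e_{1}=e_{1}$. With
$\chi(r)=\max\{-1,\min\{r,1\}\}$ and $0\leq\ell\leq1$, consider
\begin{equation}
\label{eq:ex}
\frac{d}{dt}\bigl[u-\ell\chi(\langle u,e_{1}\rangle)e_{1}\bigr]=Au,
\qquad u(0)=B_{2}\mu_{2}.
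\end{equation}
This is \eqref{eq:incl}--\eqref{eq:nonloc} with $\alpha=1$,
$\sigma(t)=\delta(t)=t$, $f=\{0\}$, $h=0$, $u_{0}=0$ and $B_{1}=I$. Hypotheses
(H$_1$)--(H$_4$) hold, with any positive $L_{1}\geq\ell$. So do those of
\cite{DT}, on the usual reading of the bound on $f$. In each case below,
$B_{2}$ has dense range, and hence so has $Q(a)B_{2}$. Thus $\Gamma_{2}$ is
injective, as is $\Gamma_{1}=\int_{0}^{a}Q(2s)\,ds$. By the spectral theorem,
both resolvent conditions hold.

\emph{Case 1. The theorem applies.} Let $B_{2}=\Lambda^{-1/2}$ and $\ell<1$.
Then (H$_5$) and (H$_6$) hold, and \eqref{eq:ex} is approximately controllable
for every $a>0$. Condition \eqref{eq:DTsmall} fails as soon as
$\ell\geq\frac12$.

\emph{Case 2. Only (H$_5$) fails.} Let $B_{2}=\Lambda^{-1/2}$ and
$\ell=L_{1}=1$, so that $L_{1}\Vert\Lambda^{-p}\Vert=1$. For a mild solution
$u$, put $y=\langle u,e_{1}\rangle$ and $\eta=y-\chi(y)$. Equations
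\eqref{eq:nonloc} and \eqref{eq:mild} give
$$
\eta(t)=e^{-t}\eta(0)-\int_{0}^{t}e^{-(t-s)}\chi(y(s))\,ds,
\qquad\text{whence}\qquad \eta'=-\eta-\chi(y)=-y.
$$
If $|y(a)|<1$, then $\eta$ vanishes near $a$, and so $y(a)=0$. No mild solution
ends in the nonempty open set $\{z:0<\langle z,e_{1}\rangle<1\}$. The system is
not approximately controllable, and the constant $1$ in (H$_5$) is sharp.

\emph{Case 3. Only (H$_6$) fails.} Let $\ell=0$ and
$B_{2}\xi=\beta\cdot\Lambda^{-1/2}\xi$, where $\beta\colon(0,\pi)\to[1,2]$ is
increasing and jumps at every rational point. Multiplication by $\beta$ is
invertible on $H$, so $B_{2}$ has dense range. If $\varphi$ and $\beta\varphi$
both belong to $H_{0}^{1}(0,\pi)$, then both have continuous representatives.
Comparing one-sided limits shows that $\varphi$ vanishes at every rational
point, so $\varphi=0$. Since a mild solution has
$B_{2}\mu_{2}=u(0)\in H_{0}^{1}(0,\pi)$, it must have $u(0)=0$. The only mild
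solution is therefore $u=0$.


\section{Conclusion}
\label{sec:5}

Under (H$_1$)--(H$_6$) and the resolvent condition for $\Gamma_{2}$,
approximate controllability of \eqref{eq:incl}--\eqref{eq:nonloc} follows from
the contraction principle, Schauder's theorem and the compact embedding of
$H_{q}$ in $H$. The resolvent condition for $\Gamma_{1}$ plays no part, and
neither do the convexity, compactness and semicontinuity assumptions on $f$.
The smallness condition \eqref{eq:DTsmall} relaxes to
$L_{1}\Vert\Lambda^{-p}\Vert<1$, where equality cannot be allowed in general.

The proof does use the fact that, in the system of \cite{DT}, the map $f$ is
independent of the state. For a state-dependent inclusion one selection cannot
be fixed in advance, and we have not treated that case.


\end{document}
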